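# Dynamical Embedding Principle: wide tanh networks are trained through narrow ones

Claude

*Autonomous unpublished manuscript*

## Abstract

The Embedding Principle places the critical functions of narrow neural networks (NNs) inside the loss landscape of every wider NN. Its authors conjectured that nonlinear training is biased towards these functions. We prove a form of this conjecture for gradient flow on two-layer and deep residual tanh NNs of width $m\to\infty$, with initial variance of order $1/m$. The training set is arbitrary, and no critical point is assumed nondegenerate.

Until the parameter norm exceeds an arbitrary fixed bound, the NN agrees asymptotically with a narrow NN carrying an affine bypass, and its loss descends a finite staircase of critical values of such NNs. If the initialization has a polynomial tail of any order greater than two, the narrow width is bounded by a constant depending only on the data and the architecture. For Gaussian initialization it is $m^{o(1)}$.

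For two-layer NNs on at most $\binom{d+3}{3}$ generic samples in $\mathbb R^d$, we follow training to its end: with high probability, either the norm bound is reached or the flow converges to a narrow global minimum.

## 1 Introduction

A wide NN can represent very complicated functions, yet training often uses little of this capacity. Zhang, Li, Zhang, Luo and Xu [1] gave this observation a geometric basis. Their Embedding Principle shows that each critical point of a narrow NN reappears, with the same output function, in all wider NNs. In their experiment, a tanh NN of width $500$ first pauses near a width-$1$ function and then converges near a width-$3$ function. They conjectured that training is implicitly biased towards such simple critical functions.

The existence of a critical point does not show that training visits it, and tanh presents a specific difficulty. Since $\tanh'(0)\ne0$, all small neurons initially obey the same linear equation and grow together. A small initialization alone therefore selects none of them.

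We show that large width makes the selection.

> **Dynamical Embedding Principle.** *A wide tanh NN is trained as a narrow NN with an affine bypass, and spends almost all of its time near critical points of such NNs.*

The mechanism is as follows. Together, the small neurons act as a trainable affine map, which removes the linear force on each of them. The remaining force is cubic and causes blow-up in finite rescaled time. Only neurons at the edge of the initial cloud can blow up first, and a blow-up must end the current loss plateau. The number of plateaus is bounded independently of the width.

We obtain three results.

(i) With polynomial tails, at most $K$ neurons per block become nonlinear. The constant $K$ is independent of the width, the norm bound, the time horizon and the accuracy (Theorem 1).

(ii) With Gaussian initialization, only the $m^{o(1)}$ initially largest neurons can become nonlinear (Theorem 2).

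(iii) If cubic polynomials can interpolate the data, then for almost all labels a two-layer NN whose norm stays below the bound reaches a global minimum, and remains narrow for all time (Theorem 3).

The results stop at a norm bound, which is arbitrary but fixed. We remove it only for an open family of examples (Proposition 2). We also do not obtain a constant width for exactly Gaussian initialization.

## 2 Related works

Embedded critical points go back to Fukumizu and Amari [2]. Their geometry is developed in [1, 3, 4]. These works concern the landscape rather than the trajectory.

For tanh-like activations, Chen et al. [5] analyze initial condensation. The closest work is that of Chen, Luo and Wang [6]. For variance $m^{-2\alpha}$ with $\alpha>1/2$, they prove a linear descent followed by a plateau much longer than $\log m$, and discuss the exit from it heuristically. We work at the Xavier scale $\alpha=1/2$ [7] and treat that exit and the later ones.

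Saddle-to-saddle dynamics has been proved for diagonal linear networks [8] and for ReLU networks on orthogonal data [9, 10]. Kunin et al. [11] and Zhang, Saxe and Latham [12] describe a general picture in which small neurons race to blow up. We borrow this picture. They leave its general validity unproved, and [12] notes that tanh networks need not follow it.

Our search for an escaping neuron resembles the mean-field argument of Chizat and Bach [13]; see also [14]. In that scaling the neurons are nonlinear from the start. For the alternative between convergence and escape to infinity at fixed width, see [15].

The proofs use the conservation law of linear networks [16], the similarity variables of Giga and Kohn [17], and the center-stable manifold argument for strict saddles [18].

## 3 Preliminary

### 3.1 Deep neural networks

Fix dimensions $d_0,\dots,d_L$ and untrained matrices $A_l\in\mathbb R^{d_l\times d_{l-1}}$. Write $\bar h=(h,1)$. The NN of width $m$ is
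$$h^0=x,\qquad h^l=A_lh^{l-1}+\sum_{k=1}^m a_k^l\tanh(w_k^l\cdot\bar h^{l-1}),\qquad f_\theta(x)=h^L .$$
A *neuron* of block $l$ is $u_k^l=(a_k^l,w_k^l)\in\mathbb R^{p_l}$, where $p_l=d_l+d_{l-1}+1$. The vector $\theta$ lists all neurons. The case $L=1$, $A_1=0$ is the two-layer NN, and $A_l=I$ gives residual blocks. We often omit the index $l$.

**Definition (Bypass network).** Let $g(t)=\tanh t-t$. The bypass network of width $N$ has parameters $(b,u)$ and blocks
$$h^l=A_lh^{l-1}+b^l\bar h^{l-1}+\sum_{k=1}^N a_k^l\,g(w_k^l\cdot\bar h^{l-1}).$$

After the change of variables $b^l\mapsto b^l-\sum_k a_k^lw_k^{l\top}$, this is a tanh NN with a free affine map added to each block. Let $\mathcal B_B$ denote the set of bypass networks, of any width, with $|b|\le B^2$ and $|u|\le B$.

The NN $\theta$ is itself the bypass network of width $m$ with $b^l=\sum_k a_k^lw_k^{l\top}$. For a set $\mathcal A$ of neurons, the *pruned network* $\theta_{\mathcal A}$ keeps this $b$ and only the neurons in $\mathcal A$. Equivalently, tanh is replaced by the identity outside $\mathcal A$.

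### 3.2 Loss function and gradients

For a training set $\{(x_i,y_i)\}_{i=1}^n$, let
$$R(\theta)=\tfrac12\sum_i|f_\theta(x_i)-y_i|^2,\qquad \dot\theta=-\nabla R(\theta).$$
Let $\bar R_N$ be the same loss for the bypass network of width $N$. A *critical function* is the output function at a critical point.

Write $h_i^l$ for the state of sample $i$, and $e_i^l$ for minus the gradient of the loss with respect to that state. Define
$$\lambda^l=\sum_i e_i^l(\bar h_i^{l-1})^\top,\qquad Q^l(a,w)=\sum_i (e_i^l\cdot a)\,g(w\cdot\bar h_i^{l-1}),$$
$$P^l(a,w)=-\tfrac13\sum_i(e_i^l\cdot a)(w\cdot\bar h_i^{l-1})^3 .$$
The components of $-\nabla\bar R_N$ are $\lambda^l$ and $\nabla Q^l(u_k^l)$. The gradient flow of the original NN is
$$\dot u_k=Ju_k+\nabla Q(u_k),\qquad J=\begin{pmatrix}0&\lambda\\ \lambda^\top&0\end{pmatrix}.\tag{1}$$

Fix a compact set $\Omega$ containing the inputs. The following estimates hold with constants independent of the width.

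- **(E1)** On $\mathcal B_B$, all $h_i^l,e_i^l$ are bounded, $|\nabla Q(u)|\le C\bar R^{1/2}|u|^3$, and $|\nabla Q(u)-\nabla P(u)|\le C|u|^5$.
- **(E2)** On $\mathcal B_B$, deleting neurons changes the output on $\Omega$, the $h_i^l,e_i^l$, the loss, and the gradient in the remaining parameters by at most $C\sum_{\text{deleted}}|u_k|^4$.
- **(E3)** On $\{|\theta|\le B\}$, the $h_i^l,e_i^l$ are $C$-Lipschitz in $\theta$.

They follow by forward and backward induction on $l$. Indeed, $|g(t)|\le\min(|t|,|t|^3)$, $|g'(t)|\le\min(1,t^2)$, and $g''$ is bounded. Hence each block and its first two derivatives in $h$ are bounded on bounded sets, and a neuron contributes $O(|u_k|^4)$ to the block and to its Jacobian.

### 3.3 Assumptions and conventions

**Assumption.** The neurons start independently at $u_k(0)=\xi_k/\sqrt m$. Within a block, the $\xi_k$ have a common rotation-invariant law with covariance $\kappa I$, $\kappa>0$. One of the following holds in all blocks.

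- **(G)** The law is Gaussian. We set $\ell=(2\kappa\log m/m)^{1/2}$.
- **(H)** $\mathbb P(|\xi|>t)\sim c_lt^{-\nu}$ with $c_l>0$ and $\nu>2$. We set $\ell=m^{1/\nu-1/2}$.

Case (H) includes multivariate Student laws, and Gaussians mixed with an arbitrarily small proportion of such a law. In both cases $\ell\to0$ is the scale of the largest initial neurons. Put
$$T=\ell^{-2},\qquad \zeta_k=u_k(0)/\ell,\qquad \tau_B=\inf\{t:|\theta(t)|\ge B\},$$
where $B>1+(\kappa\sum_lp_l)^{1/2}$ is fixed.

**Lemma 1.** *Every sequence of widths tending to infinity has a subsequence on which the initializations can be coupled so that, almost surely, in each block,*
$$\sum_k u_k(0)u_k(0)^\top\to\kappa I,\qquad T\sum_k|u_k(0)|^4\to0,\tag{2}$$
*and the following holds.*

*Under (G): for each $\delta\in(0,1)$, eventually at most $m^\delta$ neurons have $|\zeta_k|>1-\delta/3$. Every point of the open unit ball is a limit of points $\zeta_{k_m}$.*

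*Under (H): with neurons ordered by decreasing norm, $\zeta_k\to\zeta_k^\infty$ for each $k$, and $\zeta_k^\infty\to0$ as $k\to\infty$. Every nonempty open cone contains infinitely many $\zeta_k^\infty$. Moreover, each finite family of the $\zeta_k^\infty$ has a joint density.*

We call any limit of points $\zeta_{k_m}$ a *seed*. To prove that an event has probability tending to one, we fix a realization as in Lemma 1. We then show that every subsequence has a further subsequence along which the event eventually holds. All limits below are taken in this sense.

We use the following published results.

- **(F1)** Near any point $x_0$, a real-analytic $F$ satisfies $|F-F(x_0)|^\alpha\le C|\nabla F|$ for some $\alpha<1$. Its bounded gradient trajectories converge [19].
- **(F2)** A subset of $\mathbb R$ definable in the real exponential field is a finite union of points and intervals [20].
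- **(F3)** In $\mathbb R_{\rm an}$, the real field with restricted analytic functions, definable functions of one variable grow at most polynomially. If $\gamma(Y,s)>0$ is definable, there is a finite set of exponents such that, for each $Y$, the ratio $\gamma(Y,s)/s^\beta$ has a finite positive limit as $s\downarrow0$ for some $\beta$ in that set [21].
- **(F4)** A fixed point of a smooth local diffeomorphism has a neighborhood with the following property. All points whose forward orbits remain in it lie on one $C^1$ graph over the center-stable subspace [22, Theorem III.7].

All lemmas are proved in Appendix A.

## 4 Dynamical Embedding Principle

Set $N_0=n\max_l d_l(d_{l-1}+2)$. Let $V$ consist of $0$ and the critical values of $\bar R_{N_0}$. Lemma 2 shows that $V$ is finite. Define
$$K=|V|\,\max_l\Big(1+p_l^2+\tbinom{p_l+3}{4}\Big).$$

**Theorem 1 (Polynomial tails).** *Take any training set and assume (H). Fix $B,S,\varepsilon>0$ and any sequence $\omega_m\to\infty$. With probability tending to one, there is a set $\mathcal A$ of at most $K$ neurons per block such that, on $0\le t\le\min(ST,\tau_B)$:*

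*(i) every neuron outside $\mathcal A$ satisfies $|u_k(t)|\le\omega_m|u_k(0)|$;*

*(ii) $\sup_\Omega|f_{\theta(t)}-f_{\theta(t)_{\mathcal A}}|\le\varepsilon/T$;*

*(iii) outside a set of times of length $\varepsilon T$, the loss is within $\varepsilon/T$ of $V$;*

*(iv) outside a set of times whose length is bounded independently of $m$ and $S$, the function $f_{\theta(t)}$ is within $\varepsilon$ on $\Omega$ of a critical function of the bypass network of width $K$.*

**Theorem 2 (Gaussian initialization).** *Take any training set and assume (G). Fix $B,S,\varepsilon,\omega_m$ as above and $\delta\in(0,1)$. Let $\mathcal A$ contain the $\lceil m^\delta\rceil$ initially largest neurons of each block. With probability tending to one, (i)–(iii) hold, and (iv) holds on the training inputs with $N_0$ in place of $K$.*

### 4.1 The landscape at all widths

Adding zero neurons preserves criticality, as in [1]. The next lemma goes in the opposite direction.

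**Lemma 2 (Reduction).** *Every bypass network of width $N\ge1$ can be replaced by one of width $N_0$ with the same $b$, $h_i^l$ and $e_i^l$, and with $|\nabla\bar R_{N_0}|\le N|\nabla\bar R_N|$. Its nonzero neurons have the form $(\mu a_k,w_k)$ with $|\mu|\le N$. The set $V$ is finite and contains the critical values at all widths.*

**Lemma 3 (Uniform gradient inequality).** *For every $B$ there are $\alpha\in(1/2,1)$ and $C,q\ge1$ such that, for all $N\ge1$,*
$$\operatorname{dist}(\bar R_N,V)^\alpha\le CN^q\,|\nabla\bar R_N|\qquad\text{on }\mathcal B_B .$$

**Lemma 4.** *(a) If the gradient tends to zero along a sequence in $\mathcal B_B$, then along a subsequence the training predictions converge to those of a critical point of $\bar R_{N_0}$.*

*(b) Let $L=d_1=1$. Suppose $y=(y_i)$ is a regular value of the prediction map of the width-$N_0$ bypass network, which holds for almost every $y$. Then for each $B$ there is $c>0$ such that $|\nabla\bar R|^2\ge c\bar R$ on $\mathcal B_B\cap\{\bar R\le c\}$.*

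### 4.2 Plateaus

We remove the linear part of (1). In each block, define
$$\dot\Lambda=J\Lambda,\quad\Lambda(0)=I,\qquad v_k=\ell^{-1}\Lambda^{-1}u_k,\qquad s=t/T .$$
Then
$$\frac{dv_k}{ds}=\ell^{-3}\Lambda^{-1}\nabla Q(\ell\Lambda v_k),\qquad v_k(0)=\zeta_k.\tag{3}$$

**Lemma 5 (The small neurons train the bypass).** *Fix $S$. There is $\rho>0$ such that, with the* core *$\mathcal C=\{k:|\zeta_k|\le\rho\}$, the following hold for large $m$, uniformly on $t\le\min(ST,\tau_B)$:*

*(a) $\|\Lambda^{\pm1}\|\le2B/\sqrt\kappa$. Every neuron satisfies $|dv_k/ds|\le C|v_k|^3$, and $|v_k|\le2|\zeta_k|$ on $\mathcal C$.*

*(b) $\sum_{\mathcal C}u_ku_k^\top=\kappa\Lambda\Lambda^\top+o(1)$.*

*(c) $|\nabla\bar R_m|\le C|\dot\theta|+o(1/T)$.*

*The constant $C$ depends neither on $S$ nor on the realization.*

By (a) and Grönwall's inequality, neurons whose $v_k$ are uniformly bounded satisfy
$$|u_k(t)|\le C'|u_k(0)|.\tag{4}$$
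By (2) and (E2), deleting all such neurons causes an error $o(1/T)$. Put $\delta_0=(1-\alpha)/(2q)$.

**Lemma 6 (Staircase).** *Let $t_m\le\min(ST,\tau_B)$. Suppose that on $[0,t_m]$ all but $T^{\delta_0}$ of the $v_k$ are bounded by a constant independent of $m$. Then there is $\eta=o(1/T)$ such that $\operatorname{dist}(R,V)\le2\eta$ outside a set of times of length $o(T)$.*

Pass to a subsequence on which:

- $\tau_B/T\to\bar s\in[0,\infty]$;
- the monotone functions $R(\theta(sT))$ converge pointwise on $[0,\bar s)$;
- $\Lambda$ and $P$ converge at each rational $s<\bar s$.

Call $s<\bar s$ *admissible* if the hypothesis of Lemma 6 holds on $[0,sT]$ for large $m$. Let $s_*$ be the supremum of the admissible times, or $0$ if there are none. We will show that $s_*=\bar s$.

**Lemma 7 (Limit flow).** *There are $0=s_0<\dots<s_{j_*}=s_*$, with $j_*\le|V|$, such that the following hold.*

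*(a) On each compact subinterval of $(s_{j-1},s_j)$, the path $\theta$ has length $o(1)$, and $R,\Lambda,P$ converge uniformly to constants $E_j,\Lambda_j,P_j$.*

*(b) Consider the limit flow*
$$\frac{dv}{ds}=\Lambda_j^{-1}\nabla P_j(\Lambda_jv),\qquad s_{j-1}<s<s_j.\tag{5}$$
*Suppose its solutions from a compact set $Z$ exist on $[0,s']$, where $s'\le s_*$ is finite. Then neurons with $\operatorname{dist}(\zeta_k,Z)\to0$ follow these solutions with error $o(1)$ on compact subintervals of $[0,s')$. For some $\epsilon>0$, their $v_k$ are uniformly bounded on $[0,\min(s'+\epsilon,\tau_B/T)]$.*

We call the intervals $(s_{j-1},s_j)$ *plateaus*.

### 4.3 Recruitment of neurons

**Lemma 8 (Blow-up ends a plateau).** *A solution of (5) starting at a seed cannot blow up inside a plateau.*

We do not know how the parameters of one plateau determine those of the next. The transition may pass near a degenerate saddle and depend sensitively on every neuron. The following lemma therefore treats all possible parameters at once.

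**Lemma 9 (Few neurons blow up at plateau ends).** *Fix $p$ and $j_0$, and put $D=j_0\big(1+p^2+\binom{p+3}{4}\big)$. Let $\pi=(s_j,\Lambda_j,P_j)_{j\le j_0}$ range over increasing positive times, invertible matrices, and quartic forms on $\mathbb R^p$. Let $Z(\pi)$ be the set of initial points whose solution of (5) blows up exactly at one of $s_1,\dots,s_{j_0}$. Then $\bigcup_\pi Z(\pi)^{D+1}$ is Lebesgue-null in $(\mathbb R^p)^{D+1}$.*

### 4.4 Proofs of the principle

**Proof of Theorem 1.** On any finite horizon, the number of neurons outside the core is bounded as $m\to\infty$. Thus every $s<\bar s$ is admissible, and $s_*=\bar s$.

Let $\mathcal A$ consist of those $k$ for which the solution of (5) from $\zeta_k^\infty$ blows up by time $\min(S,\bar s)$. By Lemma 8, each blow-up occurs at one of the finite $s_j$. Finite families of the $\zeta_k^\infty$ have joint densities, and there are countably many such families. Hence Lemma 9 shows that, outside one null set of realizations, $\mathcal A$ has at most $K$ elements per block.

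All other $v_k$ are uniformly bounded up to time $\min(ST,\tau_B)$. For the core this is Lemma 5(a), and for the finitely many remaining neurons it is Lemma 7(b). Now (4) gives (i), estimates (2) and (E2) give (ii), and Lemma 6 gives (iii).

For (iv), Lemma 5(c) and (E2) give $|\nabla\bar R_K(\theta_{\mathcal A})|\le C|\dot\theta|+o(1)$. The pruned network lies in a fixed compact set. So there is $\gamma>0$ such that $|\nabla\bar R_K|\le\gamma$ places its output within $\varepsilon/2$ of a critical function on $\Omega$. Since $\int|\dot\theta|^2dt\le R(\theta(0))$, the times with $C|\dot\theta|>\gamma/2$ have total length at most $4C^2R(\theta(0))/\gamma^2$. ∎

**Proof of Theorem 2.** Every point of the open unit ball is a seed. We claim that none of them blows up at a finite time $s\le s_*$.

By Lemma 8, such a point $\zeta$ would blow up exactly at some $s_j$. Let $\Phi$ be the flow map of (5) from time $0$ to $s_{j-1}$. It is a local diffeomorphism at $\zeta$. For small $\epsilon>0$, there is therefore a point $\zeta'$ of the open ball with $\Phi(\zeta')=(1+\epsilon)\Phi(\zeta)$. The field in (5) is homogeneous of degree three, so $\zeta'$ blows up at time
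$$s_{j-1}+(1+\epsilon)^{-2}(s_j-s_{j-1}).$$
This lies inside a plateau, contradicting Lemma 8. The claim follows.

Apply Lemma 7(b) to the ball $Z=\{|\zeta|\le1-\delta'/3\}$. At most $Lm^{\delta'}$ neurons start outside it, which is less than $T^{\delta_0}$ for small $\delta'$ and large $m$. If $s_*<\bar s$, we obtain an admissible time beyond $s_*$. Hence $s_*=\bar s$.

Taking $\delta'=\delta$ bounds every $v_k$ outside $\mathcal A$ up to time $\min(ST,\tau_B)$, which gives (i) and (ii). Taking $\delta'$ small and applying Lemma 6 gives (iii). Part (iv) follows as in Theorem 1, using Lemma 4(a) in place of finite-dimensional compactness. ∎

### 4.5 Importance of the principle

A norm bound alone gives much less than these theorems. By (E2), it allows pruning to $N$ neurons with error $O(1/N)$, so the required width grows with the accuracy. Theorem 1 gives vanishing error at one fixed width $K$, however large $B$ is. Theorem 2 gives error $o(\log m/m)$ with $m^\delta$ neurons that can be identified before training.

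The proof of Theorem 1 also ties complexity to the loss curve. By the end of the $j$-th plateau, at most $j\big(1+p_l^2+\binom{p_l+3}{4}\big)$ neurons of block $l$ have been recruited.

The time scale $T$ is the first on which nonlinear learning can occur. By Lemma 5(a), with probability tending to one, all neurons remain of order $\ell$ at times $t=o(T)$ before $\tau_B$. During that period the NN is affine up to $o(1/T)$. This is also why the bypass appears in the statement.

## 5 Analysis of the end of training

In this section $L=d_1=1$, $A_1=0$ and $d=d_0$. Write $r=(y_i-f_\theta(x_i))_i$, and let $X$ have rows $\bar x_i^\top$. We use the following condition, which holds for generic inputs when $n\le\binom{d+3}{3}$.

**Condition 1.** Polynomials of degree at most three can take arbitrary values at $x_1,\dots,x_n$.

### 5.1 Convergence to a narrow global minimum

**Theorem 3.** *Assume Condition 1, and (G) or (H). Let $y$ be as in Lemma 4(b). For each $B$ there is $c>0$ such that, for any $\omega_m\to\infty$, with probability tending to one at least one of the following holds:*

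*(a) $\tau_B\le\omega_mT$.*

*(b) The flow converges, and $R(\theta(t))\le e^{-c(t-\omega_mT)}$ for $t\ge\omega_mT$. Conclusions (i) and (ii) of the corresponding Theorem 1 or 2 hold for all $t\in[0,\infty]$.*

**Proof.** If $\bar s<\infty$, then (a) holds. Otherwise $s_*=\infty$, and there is a last plateau $(s_{j-1},\infty)$.

Suppose $E_j>0$. Cubes of affine forms span the polynomials of degree at most three, so Condition 1 makes the linear map $r\mapsto P$ injective. Thus $P_j\ne0$. Being odd in $a$, it is positive somewhere.

The flow map up to $s_{j-1}$ satisfies $\Phi(\zeta)=\zeta+O(|\zeta|^3)$. Hence $P_j(\Lambda_j\Phi(\zeta))>0$ for all small nonzero $\zeta$ in some open cone. By Lemma 1, one such $\zeta$ is a seed. By (7) in the appendix, its solution blows up inside the last plateau. This contradicts Lemma 8, so $E_j=0$.

Fix $S>s_{j-1}$, so that $R(\theta(ST))\to0$. Every neuron satisfies $|\dot u_k|\le C|r||u_k|$. As long as $\int_{ST}^t|r|$ stays below a small constant, each neuron therefore has small relative displacement. During this time $|\theta|\le2B$, the matrix $\sum_{\mathcal C}u_ku_k^\top$ stays uniformly positive definite, and $\sum_{\mathcal C}|u_k|^6=o(1)$.

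Estimate (6) in the appendix then gives $|\nabla\bar R_m|\le C|\dot\theta|+o(R^{1/2})$. With Lemma 4(b), we obtain $-\dot R=|\dot\theta|^2\ge cR$. It follows that
$$\int_{ST}^t|r|\le CR(\theta(ST))^{1/2}=o(1),$$
so these estimates persist for all time. The flow converges, and each neuron has relative displacement $o(1)$ after $ST$. Hence (i) and (ii) extend to $t=\infty$. ∎

### 5.2 The norm bound

Under (H), alternative (a) can occur for large $B$ only because an individual neuron becomes large. Let $\tau'$ be the first time at which some neuron has norm $B_0$.

**Proposition 1.** *Assume (H). For every $B_0>0$ there is $B$ such that, for every $S$, we have $\tau_B>\min(ST,\tau')$ with probability tending to one.*

**Proof.** Work up to time $\min(ST,\tau_B,\tau')$, with $B$ to be chosen. By Theorem 1, $\theta_{\mathcal A}$ has at most $K$ neurons, each of norm at most $B_0$. Since $|r|\le|y|+o(1)$, the vector $Xb^\top$ is bounded independently of $B$. Projecting $b$ onto the row space of $X$ changes neither the loss nor its gradient. Thus Lemma 3 applies with constants independent of $B$.

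Put $I_\pm=\operatorname{diag}(1,-I)$. The proof of Lemma 5 gives $\Lambda I_\pm\Lambda^\top=I_\pm$, so the first row of $\Lambda$ has norm at least one. Hence $\sum_{\mathcal C}a_k^2\ge\kappa-o(1)$. The $w$-components of (1) now give $|\lambda|\le2\kappa^{-1/2}|\dot\theta|+o(1/T)$. Therefore
$$|\nabla\bar R_K(\theta_{\mathcal A})|\le C_1|\dot\theta|+o(1/T),\qquad C_1=C_1(\kappa,K,B_0).$$

Write $\Delta=\operatorname{dist}(R,V)$. As in the proof of Lemma 6, $|\dot\theta|\ge c_1\Delta^{\alpha}$ whenever $\Delta>2\eta$, now with $c_1,\alpha$ independent of $B$. The path length during those times is at most $\int c_1^{-1}\Delta^{-\alpha}\,dR\le C_2$.

During the remaining times the loss falls by at most $4\eta|V|$. By Cauchy–Schwarz, they contribute length at most $(4\eta|V|ST)^{1/2}=o(1)$. Any $B>(\kappa p_1)^{1/2}+C_2+1$ therefore works. ∎

**Proposition 2.** *Assume (H) and Condition 1, with $n=d+2$ and $\operatorname{rank}X=d+1$. There is $\epsilon_0>0$ such that alternative (b) holds with probability tending to one whenever the distance from $y$ to the column space of $X$ lies in $(0,\epsilon_0)$.*

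**Proof.** Let $\chi$ be a unit vector with $X^\top\chi=0$ and $\epsilon:=\chi\cdot y\in(0,1)$. For a bypass network put $\Psi=\sum_ka_k\,\chi\cdot g(Xw_k)$, so that $\chi\cdot r=\epsilon-\Psi$.

A nonzero vector annihilating the Jacobian of the prediction map must be a multiple of $\chi$, and then $\Psi=0$. Hence $y$ is a regular value and $V=\{0,\epsilon^2/2\}$. In particular, $K$ does not depend on $y$.

By (F1), choose $B_0$ and $\alpha\in(1/2,1)$ such that $|\nabla\Psi|\ge|\Psi|^\alpha$ for $K$ neurons of norm at most $B_0$. Let $r_\parallel$ be the component of $r$ orthogonal to $\chi$. If $|r|^2=\beta\epsilon^2$ with $\beta\in[0,1]$, then $|\Psi|\ge\epsilon(1-\beta)/2$. Thus
$$|\nabla\bar R_K|\ge c\big(|r_\parallel|+|\chi\cdot r||\nabla\Psi|\big)\ge c'\epsilon^{1+\alpha}\beta^{1/2}(1-\beta)^\alpha\ge c''\epsilon^{1-\alpha}\operatorname{dist}(\bar R_K,V)^\alpha,$$
with constants independent of $y$.

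Choose $B$ by Proposition 1 and suppose $\bar s<\infty$. Then $\tau'<\tau_B$. By Lemma 6, the initial period with $R>\epsilon^2/2+2\eta$ lasts $o(T)$, and throughout it all neurons are $O(\ell)$. The length computation in Proposition 1 bounds the subsequent path, up to $\tau'$, by $C\epsilon^{1-\alpha}+o(1)$, with $C$ independent of $y$. For small $\epsilon$, no neuron can then reach norm $B_0$, a contradiction. So $\bar s=\infty$, and the proof of Theorem 3 gives (b). ∎

## 6 Conclusion and discussion

On bounded parameter sets and on the time scale of nonlinear learning, the hierarchy of [1], enlarged by affine bypasses, governs the training of wide tanh NNs on every finite data set. Two counts drive the result. Narrow networks supply only finitely many plateau levels, and each recruited neuron must satisfy one independent condition to blow up exactly when a plateau ends.

Several questions remain. The constant $K$ is probably far from optimal. Under (G), we have not excluded that a slowly growing number of neurons is recruited at once, so we have no analogue of Proposition 1. We do not treat variance $o(1/m)$, two directly connected wide layers, or trajectories that escape to infinity. Without Condition 1, a residual orthogonal to all cubic polynomials may create plateaus much longer than $T$, whose ends are outside our results.

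## Appendix A. Theoretical details

**Proof of Lemma 1.** The first limit in (2) is the law of large numbers.

Under (G), $T\sum_k|u_k(0)|^4$ has mean $O(1/\log m)$. Also $\mathbb P(|\zeta|>\rho)=m^{-\rho^2+o(1)}$. By Markov's inequality, for each rational $\delta\in(0,1)$, at most $m^\delta$ neurons exceed $1-\delta/2$ with probability tending to one. These rational cases imply the stated bound for every $\delta$. Each nonempty open subset of the unit ball has probability at least $m^{-1+c}$ for some $c>0$, so it contains a sample point with probability tending to one.

Under (H), let $\Gamma_k$ be the partial sums of independent standard exponentials. Represent the ordered norms as the upper quantiles of $|\xi|$ at $\Gamma_k/\Gamma_{m+1}$, and attach independent uniform directions $\sigma_k$. Then
$$\zeta_k\to\zeta_k^\infty=(c_l/\Gamma_k)^{1/\nu}\sigma_k,$$
and these limits have the stated properties. For each $\rho>0$,
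$$T\sum_k|u_k(0)|^4\le\rho^2\sum_k|u_k(0)|^2+\ell^2\sum_{|\zeta_k|>\rho}|\zeta_k|^4 .$$
The last term tends to zero, which proves the second limit in (2).

A diagonal subsequence makes these countably many convergences in probability almost sure. ∎

**Proof of Lemma 2.** We use a Carathéodory-type reduction. In a given block, attach to each neuron the vector
$$\Xi(a,w)=\big(a\,g(w\cdot\bar h_i),\ g'(w\cdot\bar h_i)\,aw^\top\big)_{i\le n}.$$
It lies in a space of dimension at most $N_0$ and is linear in $a$.

Among the $\Xi(u_k)$, choose a basis of their span with maximal volume. By Cramer's rule, every $\Xi(u_k)$ has coordinates in $[-1,1]$. Hence
$$\sum_k\Xi(u_k)=\sum_j\Xi(\mu_ja_{k_j},w_{k_j}),\qquad|\mu_j|\le N.$$
Use the neurons on the right, padded with zeros, and do this in every block.

The values and Jacobians of all blocks at the samples are unchanged. So are $h_i^l,e_i^l,\lambda$ and $Q$. The gradient bound follows from
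$$\nabla Q(\mu a,w)=\big(\nabla_aQ(a,w),\ \mu\nabla_wQ(a,w)\big).$$
In particular, every critical value at any width belongs to $V$. Finally, $V$ is null by Sard's theorem and definable in the real exponential field. It is finite by (F2). ∎

**Proof of Lemma 3.** Let $H$ bound all states $h_i^l$ on $\mathcal B_B$. For $Y\ge1$, let $\mathcal E_Y$ be the compact set of width-$N_0$ parameters satisfying
$$|b|\le B^2,\qquad |w_k|\le B,\qquad |a_k|\le Y,\qquad |h_i^l|\le H .$$
On all these sets, $g$ and $g'$ are evaluated in one fixed compact interval. Therefore
$$\gamma(Y,s)=\min\Big(\{1\}\cup\{|\nabla\bar R_{N_0}(z)|:z\in\mathcal E_Y,\ \operatorname{dist}(\bar R_{N_0}(z),V)\ge s\}\Big)$$
is definable in $\mathbb R_{\rm an}$. It is positive for $s>0$ and nondecreasing in $s$.

For each fixed $Y$, (F1) and compactness give $\gamma(Y,s)\ge c_Ys^{\alpha_Y}$ on $(0,1]$, with $\alpha_Y<1$. Thus each of the finitely many exponents that occur in (F3) is less than one. Choose $\alpha\in(1/2,1)$ larger than all of them.

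The function $c(Y)=\inf_{0<s\le1}\gamma(Y,s)s^{-\alpha}$ is positive, nonincreasing and definable. By (F3), $1/c(Y)\le CY^{q'}$ for some $q'\ge0$. The loss is bounded on the union of the $\mathcal E_Y$, so
$$\operatorname{dist}(\bar R_{N_0},V)^\alpha\le CY^{q'}|\nabla\bar R_{N_0}|\qquad\text{on }\mathcal E_Y .$$
Lemma 2 sends a width-$N$ network in $\mathcal B_B$ into $\mathcal E_{NB}$. This proves the claim with $q=q'+1$. ∎

**Proof of Lemma 4.** Given a sequence in $\mathcal B_B$, order each block by decreasing neuron norm and extract a coordinatewise limit. In each block, $\sum_{k>N}|u_k|^4\le B^4/N$. By (E2), the states and errors converge to those of a bypass network with countably many neurons.

The reduction of Lemma 2 applies to this limit, using any basis and dropping the bound on $\mu_j$. Indeed, $\sum_k\Xi(u_k)$ converges absolutely and lies in the finite-dimensional span of its terms.

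In (a), the limit satisfies $\lambda=0$ and $\nabla Q(u_k)=0$ for all $k$. Its reduction is the required critical point.

If (b) fails, there is a sequence with residuals $r\ne0$, $r\to0$, and $|\nabla\bar R|/|r|\to0$. We may assume $r/|r|\to\chi$. The limit network interpolates $y$. With $\chi$ in place of the errors, it satisfies $\lambda=0$ and $\nabla Q(u_k)=0$. Reduction preserves these identities, so $y$ is a critical value of the prediction map, a contradiction. The critical values form a null set by Sard's theorem. ∎

**Proof of Lemma 5.** For $I_\pm=\operatorname{diag}(I,-I)$, the matrix $I_\pm J$ is antisymmetric. Hence $\Lambda^\top I_\pm\Lambda=I_\pm$. It follows that $\Lambda I_\pm\Lambda^\top=I_\pm$ and $\|\Lambda^{-1}\|=\|\Lambda\|$.

Work until $\|\Lambda\|$ first reaches $2B/\sqrt\kappa$. By (3) and (E1), $|dv_k/ds|\le C|v_k|^3$. For small $\rho=\rho(S,B)$, core neurons then satisfy $|v_k|\le2|\zeta_k|$ and $|v_k-\zeta_k|\le8CS|\zeta_k|^3$. By (2),
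$$\sum_{k\notin\mathcal C}|u_k(0)|^2\le\rho^{-2}T\sum_k|u_k(0)|^4\to0,\qquad \ell^2\sum_{\mathcal C}|v_k-\zeta_k|^2\to0 .$$
This proves (b). Taking traces gives $\kappa\|\Lambda\|^2\le B^2+o(1)$. Thus the threshold is never reached, and (a) follows.

By (a) and (b), $\sum_{\mathcal C}u_ku_k^\top$ is uniformly positive definite. So $\sum_{\mathcal C}|Ju_k|^2\ge c|\lambda|^2$. Use (1) first on the core to bound $\lambda$, and then on all neurons to bound $(\nabla Q(u_k))_k$. With (E1), this gives
$$|\nabla\bar R_m|\le C|\dot\theta|+CR^{1/2}\Big(\sum_{\mathcal C}|u_k|^6\Big)^{1/2}.\tag{6}$$
Since $\sum_{\mathcal C}|u_k|^6\le C\rho^2\ell^2\sum_k|u_k(0)|^4=o(T^{-2})$, part (c) follows. ∎

**Proof of Lemma 6.** Delete the bounded neurons, leaving a network of width $N\le T^{\delta_0}$. By (2), (4), (E2) and Lemma 5(c), there is $\eta=o(1/T)$ such that
$$|\bar R_N-R|\le\eta,\qquad|\nabla\bar R_N|\le C|\dot\theta|+\eta .$$
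We may assume $\eta\ge1/(T\log T)$.

When $\Delta=\operatorname{dist}(R,V)>2\eta$, Lemma 3 gives $(\Delta/2)^\alpha\le CN^q(|\dot\theta|+\eta)$. Since $N^q\eta^{1-\alpha}\to0$, the last term can be absorbed:
$$|\dot\theta|\ge cN^{-q}\Delta^\alpha .$$
Using $\dot R=-|\dot\theta|^2$, the total duration of these times is at most
$$CN^{2q}\int_{\Delta>2\eta}\Delta^{-2\alpha}\,dR\le CT^{1-\alpha}\eta^{1-2\alpha}\le CT^\alpha(\log T)^{2\alpha-1}=o(T).\qquad∎$$

**Proof of Lemma 7.** By Lemma 6, the limiting loss belongs to $V$ at almost every $s<s_*$. It is monotone, so it is a step function with at most $|V|$ steps. This defines $s_j$ and $E_j$.

Take a compact subinterval of a plateau. For large $m$, Lemma 6 provides times just before and just after it at which $|R-E_j|\le2\eta$. The loss therefore falls by at most $4\eta$ across it. By Cauchy–Schwarz, the path length is $O((\eta T)^{1/2})=o(1)$.

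By (E3), $P$ varies by $o(1)$ there. By Lemma 5(c), $\int|\lambda|\,dt=o(1)$, so $\Lambda$ also varies by $o(1)$. Convergence at rational times now proves (a).

By (a) and (E1), the field in (3) converges to that in (5), locally uniformly in $v$, at every time inside a plateau. Both fields are bounded by $C|v|^3$, and the limit is locally Lipschitz. Dominated convergence and Grönwall's inequality give the convergence in (b).

Let $M$ bound the limit solutions from $Z$ on $[0,s']$. By Lemma 5(a), growth from $M+1$ to $2M+2$ takes at least a fixed rescaled time $2\epsilon$. Starting this estimate at $\max(0,s'-\epsilon)$ gives the last assertion. ∎

**Proof of Lemma 8.** Let $P$ be a quartic form, let $dz/ds=\nabla P(z)$, and put $\hat z=z/|z|$. Euler's identity gives
$$\frac{d}{ds}|z|^{-2}=-8P(\hat z),\qquad\frac{d}{ds}P(\hat z)=|z|^2|\nabla_{\mathbb S}P(\hat z)|^2\ge0,\tag{7}$$
where $\nabla_{\mathbb S}$ is the gradient on the unit sphere. Thus a solution blows up if and only if $P(\hat z)$ is eventually positive.

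Suppose $\zeta_{k_m}\to\zeta$, and the solution $v$ from $\zeta$ blows up at $s_b\in(s_{j-1},s_j)$. Put $z=\Lambda_jv$ and fix $s''\in(s_b,s_j)$. By (7) and Sard's theorem, there is a regular value $c>0$ of $P_j$ on the sphere such that $P_j(\hat z)>c$ just before $s_b$. Choose $s'\in(s_{j-1},s_b)$ with
$$P_j(\hat z(s'))>c,\qquad |z(s')|^{-2}<c(s''-s_b).$$

Let $z_m=\Lambda_jv_{k_m}$. By Lemma 7(b), $z_m(s')\to z(s')$, so $u_{k_m}=O(\ell)$ at $s'$. By Lemma 7(a), $u_{k_m}=o(1)$ throughout $[s',s'']$. Hence (3) and (E1) give
$$\frac{dz_m}{ds}=\nabla P_j(z_m)+o(1)|z_m|^3\qquad\text{uniformly on }[s',s''] .$$

Since $c$ is a regular value, the cone $\{P_j(\hat z)\ge c\}$ is forward invariant for large $m$. Inside it, $d|z_m|^{-2}/ds\le-7c$. So $|z_m|^{-2}$ reaches zero before $s''$. This is impossible, because $z_m$ is finite for each $m$. ∎

**Proof of Lemma 9.** First suppose that $dz/ds=\nabla P(z)$ blows up exactly at time $1$. In the similarity variable $\psi(\tau)=e^{-\tau/2}z(1-e^{-\tau})$, the equation becomes
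$$\frac{d\psi}{d\tau}=\nabla P(\psi)-\tfrac12\psi .\tag{8}$$
By (7), $P(\hat z)$ increases to a positive limit, and $|\psi|$ tends to a finite positive limit. Equation (8) is a polynomial gradient flow. By (F1), $\psi$ converges to an equilibrium $\psi_*\ne0$.

At any nonzero equilibrium, Euler's identity gives
$$\big(\nabla^2P(\psi_*)-\tfrac12I\big)\psi_*=3\nabla P(\psi_*)-\tfrac12\psi_*=\psi_* .$$
Thus the radial direction is unstable.

Adjoin the equation $dP/d\tau=0$ to (8). At each such equilibrium, the unstable subspace of the extended system is nonzero and has zero $P$-component. Apply (F4) to the time-one map. It gives an open neighborhood and a scalar $C^1$ function $G(P,\psi)$, with $\nabla_\psi G\ne0$, that vanishes on every forward orbit remaining in that neighborhood.

Countably many of these neighborhoods cover all nonzero equilibria. Pull the functions $G$ back by the flow at integer times, which is a local diffeomorphism in $\psi$. We find that the pairs $(P,z(0))$ with blow-up time $1$ lie in countably many sets $\{G=0\}$ with $\nabla_zG\ne0$.

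Now let $\Phi_\pi$ be the flow map of (5) up to $s_{j-1}$. The solution from $\zeta$ blows up at $s_j$ precisely when
$$z(0)=(s_j-s_{j-1})^{1/2}\Lambda_j\Phi_\pi(\zeta)$$
has blow-up time $1$ for $P_j$. On its open domain, this expression is smooth in $(\pi,\zeta)$ and a local diffeomorphism in $\zeta$. Hence $\{(\pi,\zeta):\zeta\in Z(\pi)\}$ is covered by countably many sets $\{G(\pi,\zeta)=0\}$ with $G\in C^1$ and $\nabla_\zeta G\ne0$.

For any $D+1$ such functions, the equations $G_k(\pi,\zeta_k)=0$ have independent differentials. The parameter $\pi$ has dimension $D$, so their solution set is a $C^1$ manifold of dimension
$$D+(D+1)p-(D+1)=(D+1)p-1 .$$
Its projection to $(\mathbb R^p)^{D+1}$ is null. A countable union completes the proof. ∎
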